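\documentclass[conference, 9pt]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{On Unconditionally Secure Multiparty Sampling Without a Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Players who lack a trusted mediator can try to draw their actions with a secure sampling protocol. We ask which finite joint distributions $n$ parties can sample, with arbitrarily small error and unconditional security against $t$ malicious parties, using only private pairwise channels. For $t<n/3$, all distributions are known to be feasible. For $t\ge n/3$, if the parties speak in turn (``polite talk''), we show that a distribution is feasible exactly when any $\min(n,2t)$ of its coordinates are independent. If they may speak simultaneously (``cheap talk'') and $t<2n/5$, it is feasible exactly when, in every split of the parties into three groups of size at most $t$, each pair of groups has mutual information equal to its Wyner common information and the three groups have no common part. The fraction $2/5$ is sharp: for $n\ge5$ and $t\ge 2n/5$, this condition is necessary but not sufficient. Our impossibility results allow any number of rounds. For three rational players with only pairwise channels, we give a game in which they do better than any maliciously secure sampling allows, and a game in which they cannot approach the average of two Nash payoffs.
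\end{abstract}

\begin{IEEEkeywords} game theory, secure sampling, correlated randomness, Byzantine agreement \end{IEEEkeywords}

\section{Introduction}

A correlated equilibrium can give the players of a game payoffs that no Nash equilibrium offers, but it presumes a mediator who draws their actions and hands them out in private. Secure computation studies how distrustful parties can do without such a helper. In a game with complete information the mediator takes no inputs, so replacing it is a problem of \emph{secure sampling}. Wang, Rane and Ishwar~\cite{WRI} characterized what two malicious, computationally unbounded parties can sample. They found that the answer depends on whether the parties can speak at the same time.

With more than two parties, a new difficulty arises: a cheater can tell different stories to different listeners. If fewer than a third of the parties cheat, this can be overcome and every distribution can be sampled~\cite{BGW}. A broadcast channel raises the fraction to one half~\cite{RB}. These results are paralleled by the implementations of mediators in~\cite{Barany,Forges,ADGH}, with lower bounds in~\cite{ADH}. They leave open what is possible with pairwise channels alone once a third of the parties may cheat, which is already the situation of three players and one deviator. Cohen, Haitner, Omri and Rotem~\cite{CHOR} settled the case where all parties receive the \emph{same} output, and posed the case of different outputs as an open problem. Partial answers for three parties were given in~\cite{ACOS}. Multiparty sampling has also been studied against semi-honest parties, where broadcast is not an issue~\cite{PP,AJPP}.

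This work treats the problem of~\cite{CHOR} for functionalities without inputs, with unconditional security and arbitrarily small error. For polite talk, which is equivalent to the usual cryptographic model with a rushing adversary, we solve it for all $n$ and $t$. For cheap talk, the usual model in game theory, we solve it for $t<2n/5$. In both cases it suffices to examine the splits of the parties into three groups. For cheap talk this reduction to three parties fails whenever $n\ge5$ and $t\ge2n/5$, and we do not obtain a characterization in that range. The main step in the cheap talk protocol shows that an adversary who prevents broadcast must give itself away: the parties' suspicions then fall on at most three sets, one of which is entirely corrupted.

Sec.~\ref{sec:prelims} describes the model and the known results that we use. Sec.~\ref{sec:main} proves the two characterizations and then turns to rational players.

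\section{Preliminaries}
\label{sec:prelims}

\subsection{Games and Equilibria}

A game gives each player $i\in[n]:=\{1,\dots,n\}$ a finite set of actions and a utility $u_i$ on action profiles. A distribution on profiles is a \emph{correlated equilibrium} if a player who is told only its own coordinate cannot gain by playing another action. The \emph{Nash equilibria} are the correlated equilibria with independent coordinates. The \emph{payoff} of a distribution is its vector of expected utilities.

\subsection{Secure Sampling Protocols}

Let $X=(X_1,\dots,X_n)\sim P$ have finite alphabets, and write $X_A:=(X_i)_{i\in A}$. Every two parties share a private, authenticated, error-free channel. There is no broadcast channel and no prior correlated randomness. Communication proceeds in rounds, with countable message alphabets, and a missing message is read as a blank.

In \emph{cheap talk}, all messages of a round are chosen before any is delivered. In \emph{polite talk}, only one party sends in each round, following a fixed schedule\footnote{A protocol that withstands a \emph{rushing} adversary, who sees the honest messages of a round before choosing its own, can be run as polite talk by serializing each round. Conversely, rushing is of no use when only one party speaks.}.

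An unbounded adversary controls a set $Z$ of at most $t$ parties, fixed in advance, where $1\le t<n$. The honest parties $H:=[n]\setminus Z$ must halt almost surely with outputs $U_H$, whatever the adversary does. We do not bound the number of rounds. The following is the definition used in~\cite{WRI}, extended to $n$ parties and relaxed by an error $\epsilon$.

\begin{defn}\label{def:secure}
A protocol for sampling $P$ is \emph{$\epsilon$-secure} if, for every $Z$ with $|Z|\le t$ and every adversary with view $V$, the pair $(V,U_H)$ is within total variation distance $\epsilon$ of some pair $(V',X_H)$, where $X\sim P$ and $V'-X_Z-X$ is a Markov chain. The distribution $P$ is \emph{samplable} if it has an $\epsilon$-secure protocol for every $\epsilon>0$.
\end{defn}

Call a set of parties \emph{small} if it has at most $t$ members. A \emph{tripartition} is a partition of $[n]$ into three small, possibly empty, sets. Tripartitions exist exactly when $t\ge n/3$.

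\subsection{Background Results}

For disjoint sets $A,B$, let $w(A;B)$ be the ergodic decomposition, or \emph{common part}, of $(X_A,X_B)$. This is the finest variable that is almost surely a function of each. The pair is \emph{separable} if $X_A-w(A;B)-X_B$ is a Markov chain. Equivalently, its mutual information equals its Wyner common information.

\begin{thm}\label{thm:two} (see~\cite{WRI,WI})
For $n=2$, a distribution has a $0$-secure cheap talk protocol if, and only if, it is separable. It has a $0$-secure polite talk protocol if, and only if, it is a product.
\end{thm}

Let $E_A$ denote conditional expectation given $X_A$, an orthogonal projection on $L^2(P)$. Separability says that $E_AE_B$ is the projection onto the functions of $w(A;B)$. If it fails, then $E_AE_B$ has a singular value $\sigma\in(0,1)$. That is, there are functions $f(X_A)$ and $g(X_B)$ of unit norm with
\begin{equation}\label{eqn:svd}
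E_A\,g=\sigma f,\qquad E_B\,f=\sigma g .
\end{equation}

We use the following protocols. They withstand rushing adversaries and may be composed sequentially~\cite{Canetti}. Throughout, probabilities are approximated by dyadic ones where needed, at an arbitrarily small cost in error.

\begin{thm}\label{thm:tools}
\begin{enumerate}
\item[(a)] (see~\cite{BGW,RB}) Every $P$ is samplable if $t<n/3$. If a broadcast channel is added, the same holds for $t<n/2$, with a bounded number of broadcasts.
\item[(b)] (see~\cite{PW}) There is a finite precomputation, using broadcast, after which any prescribed number of broadcasts can be performed over the pairwise channels. This tolerates any number of corruptions, with arbitrarily small error.
\item[(c)] (see~\cite{FHHW}) If $s\le t$ and $s+2t<n$, there is a deterministic protocol in which a sender distributes a value and each party obtains a value and a flag. With at most $s$ corruptions, the broadcast is correct and all honest flags are $1$. With at most $t$ corruptions, the broadcast is correct whenever some honest flag is $1$.
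\item[(d)] (see~\cite{HM}) Let $\mathcal Z$ be a family of sets, no three of which cover $[n]$. Over pairwise channels, the parties can emulate a trusted party that has its own memory and coins and talks privately with each of them. The emulation is perfectly secure whenever $Z\in\mathcal Z$.
\end{enumerate}
\end{thm}

For $n/3\le t<n/2$, put $m:=n-2t$. The next lemma is the detectable precomputation of~\cite{FHHW}. We include a proof because we need its first property to hold with no error.

\begin{lem}\label{lem:setup}
Let $n/3\le t<n/2$ and $\delta>0$. There is a finite polite talk protocol, the \emph{setup}, in which each party accepts or rejects, such that:
\begin{enumerate}
\item If $|Z|<m$, all honest parties accept, for all values of the coins and of the adversary's messages.
\item If $|Z|\le t$, then except with probability $\delta$, either all honest parties reject, or all accept and a prescribed number of later broadcasts are performed correctly.
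\end{enumerate}
\end{lem}

\begin{IEEEproof}
Run the precomputation of (b), replacing each broadcast by (c) with $s=m-1$. Let $g_i=1$ if all flags of party $i$ are $1$. Each party sends $g_i$ to all. It sets $a_i=1$ if it receives at least $t+1$ ones, and $b_i=1$ if it receives at least $2t+1$. It then sends $b_i$ to all and sets $c_i$ and $d_i$ by the same two thresholds. Finally, each party broadcasts $c_i$ using the precomputation, and sets $\mu_i=1$ if more than half of these bits are $1$. It accepts if $d_i=1$ or $a_i=\mu_i=1$.

If $|Z|<m$, there are at least $2t+1$ honest parties, and each has $g_i=b_i=d_i=1$. This gives the first property.

If no honest $g_i$ is $1$, all honest parties reject. Otherwise the precomputation ran with correct broadcasts. Up to error $\delta$, later broadcasts are then correct, and the honest $\mu_i$ have a common value $\mu$. If $\mu=1$, some honest $c_i$ is $1$, so some honest $b_i$ is $1$, so every honest $a_i$ is $1$, and all accept. If $\mu=0$, no honest $d_i$ is $1$, since that would make every honest $c_i$ equal to $1$. Thus all reject.
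\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We first state the two characterizations, prove their converses, and give the polite talk protocol. The cheap talk protocol takes more work and has its own subsection. We then compare malicious and rational players.

\subsection{Secure Protocols for Sampling}

\begin{thm}\label{thm:polite}
Let $t\ge n/3$. Given only polite talk, $P$ is samplable if, and only if, any $\min(n,2t)$ of the variables $X_1,\dots,X_n$ are mutually independent.
\end{thm}

\begin{thm}\label{thm:cheap}
Consider the following condition on $P$.
\begin{itemize}
\item[$(*)$] For every tripartition $(A_0,A_1,A_2)$, each two of $X_{A_0},X_{A_1},X_{A_2}$ are separable, and only constants are almost surely functions of each of the three.
\end{itemize}
Given cheap talk, $(*)$ is necessary for $P$ to be samplable, for all $n$ and $t$. It is sufficient if $t<2n/5$. For every $n\ge5$ and $t\ge 2n/5$, some distribution satisfies $(*)$ and is not samplable.
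\end{thm}

For example, three parties with one cheater can sample uniform bits of even parity with polite talk. Giving each pair of parties its own secret bit requires cheap talk. A coin known to all three is impossible with either. Table~\ref{tab:results} summarizes the results.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|r||c|c|c|}
\hline
 & $t<\frac n3$ & $\frac n3\le t<\frac{2n}5$ & $t\ge\frac{2n}5$, $n\ge5$\\
\hline\hline
{\bf Polite Talk} & all & \multicolumn{2}{c|}{$\min(n,2t)$-wise independence}\\
\hline
{\bf Cheap Talk} & all & condition $(*)$ & $(*)$ is necessary only\\
\hline
\end{tabular}
\caption{Feasibility Conditions for Sampling Without Broadcast}
\label{tab:results}
\end{table}

The converses wire together copies of the parties, following~\cite{FLM,CHOR,ACOS}. Let $\ell\in\{1,2\}$. Partition the parties into cyclically indexed groups $G_0,\dots,G_{2\ell}$, such that any $\ell$ consecutive groups form a small set. A \emph{chain} has nodes $0,1,\dots,J$, where node $j$ runs the honest code of $G_j$ with its own coins. For $1\le|d|\le\ell$, its channels to $G_{j+d}$ are attached to node $j+d$, or receive blanks if there is no such node.

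A \emph{window} is a set of $\ell+1$ consecutive nodes. Each window sees a genuine execution of the protocol, in which the other $\ell$ groups are corrupted and the adversary simulates the rest of the chain. In particular, every node halts almost surely.

The next lemma adapts the classical form of Kitaev's coin flipping bound (see~\cite{HW}). The new observation is that simultaneous messages do not defeat this bound when they must pass through a relay.

\begin{lem}\label{lem:product}
Let the first window $\mathsf L$ and the last window $\mathsf R$ of a chain be disjoint. Suppose that either (i) the protocol uses cheap talk and no channel joins $\mathsf L$ to $\mathsf R$, or (ii) it uses polite talk, $\ell=1$ and $J=3$. Let $F$ and $F'$ be events determined by the outputs of $\mathsf L$ and $\mathsf R$. Let $v$ and $v'$ be the suprema of their probabilities over all adversaries facing the respective windows. Then, in the chain, $\Pr(F\cap F')\le vv'$.
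\end{lem}

\begin{IEEEproof}
Divide the chain into the blocks $\mathsf L$, $\mathsf R$ and the remainder $\mathsf M$. List the messages between blocks as a sequence of moves. In case (i), list each round as a move of $\mathsf M$, then one of $\mathsf L$, then one of $\mathsf R$. In case (ii), only nodes $1$ and $2$ are joined across blocks, so each round has at most one move. Given a history $h$ of moves, the coins of different blocks are independent.

Let $v(h)$ be the supremum of the conditional probability of $F$ over adversaries facing $\mathsf L$ that take over after $h$. It depends only on the messages that $\mathsf L$ has sent or received. At a move of $\mathsf L$, the conditional mean of $v(h)$ is unchanged. At any other move, $v(h)$ cannot increase. Indeed, either $\mathsf L$ does not receive the move, or the move follows no message of $\mathsf L$ from the same round and is one that the adversary could have chosen. The same statements hold for $v'(h)$ and $\mathsf R$.

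Hence $v(h)v'(h)$ is a nonnegative supermartingale starting at $vv'$. After $N$ rounds, it is at least the conditional probability that both windows have halted with outputs in $F$ and $F'$. Let $N\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:polite}]
For the converse\footnote{For three parties, this direction is close to combining the split-brain argument of~\cite{ACOS} with the two-party impossibility results of~\cite{WRI,AP}.}, let $A,B$ be disjoint small sets. Since $3t\ge n$, there is a tripartition $(G_0,G_1,G_2)$ with $A\subseteq G_1$ and $B\subseteq G_2$. Run an $\epsilon$-secure protocol on the chain $0,\dots,3$. Let $F$ and $F'$ be the events that nodes $1$ and $2$ output $x$ and $y$. Security for the window $\{1,2\}$ and Lem.~\ref{lem:product} give
\[
P_{G_1G_2}(x,y)-\epsilon\le(P_{G_1}(x)+\epsilon)(P_{G_2}(y)+\epsilon).
\]
Let $\epsilon\to0$. Both sides then sum to one over $(x,y)$, so equality holds. Thus any two disjoint small sets are independent. It follows that the variables within a small set are mutually independent, and hence so are those within a union of two small sets.

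For achievability, if $t\ge n/2$ then $P$ is a product and no communication is needed. Otherwise, the parties run the setup. If they accept, they sample $P$ by Thm.~\ref{thm:tools}(a). If they reject, each draws its output from its own marginal with fresh coins. Rejection implies $|Z|\ge m$, so $|H|\le 2t$ and $X_H$ has independent coordinates. The outputs therefore have the law of $X_H$ and are independent of the adversary's view.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:cheap}, negative parts]
Fix a tripartition $(G_0,G_1,G_2)$ and an $\epsilon$-secure protocol. Write $U_j$ for the output of node $j$.

\emph{Separability.} Suppose that~\eqref{eqn:svd} holds for $A=G_1$ and $B=G_2$. In the chain $0,\dots,3$, let $T$ be the entire transcript between nodes $1$ and $2$. Then $U_1$ and $U_2$ are independent given $T$. The adversary facing the window $\{2,3\}$ controls $A$ and sees $T$. Hence $(T,U_2)$ is $\epsilon$-close to some $(T',X_B)$ with $T'-X_A-X_B$. For this pair, $E[g|T']=\sigma E[f|T']$ has norm at most $\sigma$. Now
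\[
\|E[g|T]\|^2=\sup_{|\phi|\le\max|g|}E\big[2\phi(T)g-\phi(T)^2\big],
\]
so this quantity is Lipschitz in total variation, with a constant depending only on $g$. Thus $\|E[g(U_2)|T]\|^2\le\sigma^2+O(\epsilon)$. The window $\{0,1\}$ gives the same bound for $f(U_1)$. By security for the window $\{1,2\}$, conditional independence, and the Cauchy--Schwarz inequality,
\[
\sigma-O(\epsilon)\le E[f(U_1)g(U_2)]\le\sigma^2+O(\epsilon).
\]
This is false for small $\epsilon$.

\emph{No common part.} Suppose that a bit with mean $p\in(0,1)$ is a function of each $X_{G_j}$. In the chain $0,\dots,4$, let $F_j$ be this bit as computed by node $j$. The windows $\{1,2\}$ and $\{2,3\}$ give $\Pr(F_1=F_3=1)\ge p-2\epsilon$. No channel joins $\{0,1\}$ to $\{3,4\}$, so Lem.~\ref{lem:product} gives
\begin{equation}\label{eqn:coin}
p-2\epsilon\le(p+\epsilon)^2 .
\end{equation}
This is again false for small $\epsilon$\footnote{For a fair coin, \eqref{eqn:coin} forces $\epsilon>1/13$. The attack of~\cite{CHOR} is computationally efficient, but the error that it forces decays with the number of rounds.}.

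\emph{Insufficiency for $t\ge2n/5$.} Form five nonempty groups of sizes $\lfloor (j+1)n/5\rfloor-\lfloor jn/5\rfloor$. Any two consecutive groups have at most $\lceil2n/5\rceil\le t$ members. Let $F,R_0,\dots,R_4$ be independent uniform bits. Give one member of $G_j$ the pair $(R_j,F\oplus R_{j-1})$, and give all other parties constants.

The functions of $X_A$ are spanned by the characters of the linear forms that $A$ can compute. Hence all the $E_A$ commute, and disjoint sets are separable. Consider a form that all three parts of a tripartition can compute. It cannot involve $R_j$, which appears in the outputs of only two parties. It cannot be $F$, since each part would then need two of the five chosen parties. So $(*)$ holds.

Now take the chain $0,\dots,7$ with $\ell=2$. Let $F_j$ be the value of $F$ computed from nodes $j$ and $j+1$. The four windows starting at nodes $1,\dots,4$ give $\Pr(F_1=F_5=1)\ge\frac12-4\epsilon$. No channel joins $\{0,1,2\}$ to $\{5,6,7\}$, so this probability is at most $(\frac12+\epsilon)^2$. These bounds conflict for $\epsilon\le1/25$.
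\end{IEEEproof}

\subsection{A Protocol for Cheap Talk}

It remains to prove that $(*)$ is sufficient. By Thm.~\ref{thm:tools}(a), we may assume $n/3\le t<2n/5$. The upper bound on $t$ is used in the form
\begin{equation}\label{eqn:key}
3t-n=t-m<m .
\end{equation}

The parties again begin with the setup, and the difficulty is what to do after a rejection. We first locate the corrupted parties well enough to emulate a few trusted parties. These then build the sample from lotteries between neighbors. Instructions that cannot be carried out are replaced by fixed defaults. The protocol is finite, but we make no claim of efficiency.

A \emph{triple} consists of three small sets that cover $[n]$. Each of them has at least $m$ members, and any two together have at least $n-t$. Two small sets are \emph{close} if their union has fewer than $n-t$ members, so that no triple contains both. By~\eqref{eqn:key}, small sets that share $m$ members are close. Consequently, two small sets that each contain a part of a given tripartition are close exactly when they contain the same part.

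We need the phase-king protocol of~\cite{BGP} in a form where, as in~\cite{DDFN}, each party has its own list of suspects.

\begin{lem}\label{lem:agree}
Suppose that each honest party $i$ holds a bit and a family $\mathcal Y_i$ of subsets of $[n]\setminus\{i\}$ with $Z\in\mathcal Y_i$. There is a deterministic protocol of $3n$ rounds such that:
\begin{enumerate}
\item If the honest parties hold the same bit, they output it.
\item If $Z\cup Y\cup Y'\ne[n]$ for all honest $i,j$ and all $Y\in\mathcal Y_i$, $Y'\in\mathcal Y_j$, the honest parties output the same bit.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Say that party $i$ sees \emph{support} for $b$ in a round if, for some $Y\in\mathcal Y_i$, all parties outside $Y$ send it $b$. There are phases $k=1,\dots,n$ of three rounds each.

First, everyone sends its current bit to all, including itself. Second, a party that saw support for its bit sends the bit again, and the others send blanks. A party that again sees support for its bit is \emph{firm}. Third, party $k$ sends a bit whose set of second-round senders is contained in no member of $\mathcal Y_k$, or sends $0$ if there is no such bit. Parties that are not firm adopt this bit.

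If the honest parties agree at the start of a phase, they are all firm. This proves the first claim. Under the hypothesis of the second, any two supporting sets share an honest party, so all bits sent by honest parties in the second round are equal.

Let $k$ be honest. If no honest party is firm, all adopt the bit of $k$. Otherwise, some honest party is firm on $b$ through a set $Y$. The senders of $b$ include $[n]\setminus(Z\cup Y)$, which lies in no member of $\mathcal Y_k$, while the senders of $1-b$ lie in $Z$. So party $k$ sends $b$. In both cases the honest parties agree from then on.
\end{IEEEproof}

The next lemma is the main step. Its proof reasons about executions that a party cannot tell apart, in the manner of~\cite{DM}.

\begin{lem}\label{lem:core}
Suppose that all honest parties reject in the setup. There is a finite deterministic protocol after which they agree on a \emph{mode}. In mode $0$, they can perform any number of broadcasts without error. In mode $1$, there is a set $K\subseteq Z$, and each honest party $i$ holds families $\Gamma_i\subseteq\Gamma_i'$, such that:
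\begin{enumerate}
\item $K\in\Gamma_i$, and $i$ belongs to no member of $\Gamma_i$.
\item A single triple contains every member of every honest $\Gamma'_i$.
\item Each member of an honest $\Gamma_i$ belongs to $\Gamma'_j$ for at least $m$ honest parties $j$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
In every round, each party sends its entire view to all, along with any messages prescribed below. Time $r$ is the end of round $r$, and time $0$ is the end of the setup.

A \emph{run} $e$ is an execution of the setup and of this protocol in which all honest parties reject. It may have any small corrupted set $Z(e)$, any coins, and any adversarial messages. We say that runs \emph{cover}, or are \emph{close}, if their corrupted sets are a triple, or are close. Write $e\approx_r f$ if every party honest in both runs has the same view at time $r$ in both. There are always at least $m$ such parties. Note that $e\approx_r f$ implies $e\approx_{r-1}f$.

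A \emph{candidate} of party $i$ at time $r$ is a run in which $i$ is honest and has the view that it actually holds. These notions depend only on the first $r$ rounds, so later rounds may use them. We need three facts.

(F1) \emph{If some party honest in both $e$ and $f$ has the same view in both at time $r\ge1$, then $e\approx_{r-1}f$.} This holds because that party has received the others' previous views.

(F2) \emph{If $f\approx_r e\approx_r g$ with $r\ge1$, and the three runs do not cover, then $f\approx_{r-1}g$.} Apply (F1) to a party honest in all three.

(F3) \emph{Three runs that cover cannot be pairwise related by $\approx_0$.} Suppose that they are. Let $O$ be the set of parties corrupted in at least two of them. Then $|O|\le3t-n<m$. Each party outside $O$ is honest in two of the runs, with the same view of the setup. Any two such parties are honest together in some run, so the messages between them match. Their views thus form an execution of the setup in which only $O$ is corrupted and the honest parties reject. This contradicts Lem.~\ref{lem:setup}.

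\smallskip
\emph{Claim. Let $r\ge4$, and let $e_1,e_2,e_3$ cover, with $e_2\approx_r e_1\approx_r e_3$. Then there is a tripartition such that $Z(f)$ contains one of its parts whenever $f\approx_r e_1$.}

Let $D_a$ be the set of parties corrupted only in $e_a$, so that $|D_a|\ge m$. Let $\mathcal K_a$ consist of the runs $f\approx_r e_1$ with $Z(f)\supseteq D_a$. It contains $e_a$, and its members are close to $e_a$.

Every $f\approx_r e_1$ lies in some $\mathcal K_a$. Otherwise $f$ covers with no two of $e_1,e_2,e_3$. Then (F2) gives $f\approx_{r-1}e_2$ and $f\approx_{r-1}e_3$, and hence $e_2\approx_{r-2}e_3$, contrary to (F3).

Next, any three runs $f_a\in\mathcal K_a$, $a=1,2,3$, cover. Since close runs never take part in a cover, (F2) through $e_1$ gives $f_a\approx_{r-1}e_a$ and $f_a\approx_{r-1}f_1$ for $a=2,3$. If $f_1,f_2,f_3$ did not cover, three more uses of (F2) would give
\[
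f_2\approx_{r-2}f_3,\qquad e_2\approx_{r-3}f_3,\qquad e_2\approx_{r-4}e_3,
\]
again contrary to (F3). It follows that the three small sets $\bigcap_{f\in\mathcal K_a}Z(f)$ cover $[n]$. Shrinking them to a partition proves the claim.

\smallskip
\emph{Choosing the mode.} Call a run $e$ \emph{live} if it covers with two runs that are related to it by $\approx_5$. Call it \emph{split} if there is a tripartition such that $Z(f)$ contains a part whenever $f\approx_5e$.

If $e\approx_5e'$ and $e'$ is live, then $e$ is split. When $e$ is itself live, this is the claim with $r=5$. When it is not, (F2) gives $f\approx_4e'$ for every $f\approx_5e$, and the claim applies to $e'$ with $r=4$.

Let $\mathcal Y_i$ be the family of corrupted sets of the candidates of party $i$ at time $7$. The parties apply Lem.~\ref{lem:agree} with these families. Party $i$ starts with the bit $1$ exactly when one of these candidates is live. The output is the mode.

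Let $e$ be the actual run. By (F1), these candidates are related to $e$ by $\approx_6$. If $e$ is live, all honest bits are $1$, and the mode is $1$. If $e$ is not live, the second hypothesis of Lem.~\ref{lem:agree} holds, so the honest parties again agree. In mode $0$, the run is not live. The parties can then broadcast by having the sender distribute its bit and applying Lem.~\ref{lem:agree}. In mode $1$, some honest party has a live candidate, so $e$ is split. Let $\pi$ be the corresponding tripartition.

\smallskip
\emph{Choosing the core.} In mode $1$, every member of an honest $\mathcal Y_i$ contains a part of $\pi$. Closeness is therefore an equivalence relation on all these sets. For each class $\mathcal Y$ of $\mathcal Y_i$ and each party $p$, party $i$ runs Lem.~\ref{lem:agree} with the family $\mathcal Y$ and the bit indicating whether $p\in\bigcap\mathcal Y$. It labels the messages of this instance with a member of $\mathcal Y$. From each sender, it uses only the first message for $p$ whose label is close to a member of $\mathcal Y$.

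The honest instances for the class containing $Z(e)$ thus listen to one another. They satisfy the second hypothesis of Lem.~\ref{lem:agree}, since their sets are close to $Z(e)$. Their output bits therefore define a common set $K(e)$, the \emph{core} of $e$. By the first property in Lem.~\ref{lem:agree}, $K(e)\subseteq Z(e)$. For the same reason, $K(e)$ contains every party that lies in all members of honest families $\mathcal Y_i$ that are close to $Z(e)$.

Let $r$ be the time at which this step ends. Any run $f\approx_r e$ is also in mode $1$, and we make two observations about its core.

First, $K(f)$ contains the part of $\pi$ that $Z(f)$ contains. To see this, let $g$ be close to $f$ and a candidate at time $7$ of a party honest in $f$. Then $g\approx_6f\approx_6e$, so $g\approx_5e$ by (F2). Thus $Z(g)$ contains a part of $\pi$, and by closeness it is the same part.

Second, if $f\approx_{r+1}e\approx_{r+1}f'$ and $Z(f),Z(f')$ contain the same part, then $K(f)=K(f')$. Indeed, $f\approx_rf'$ by (F2). A party honest in both has the same view in both, and it places $Z(f)$ and $Z(f')$ in the same class.

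So the cores of the runs $f\approx_{r+1}e$ take at most one value for each part of $\pi$, and each value contains its part. Filling in any missing value with the part itself gives a triple containing them all.

Finally, let $K:=K(e)$. Let $\Gamma'_i$ and $\Gamma_i$ consist of the cores of the candidates of party $i$ at times $r+2$ and $r+3$, respectively. Property 1 holds because $K(f)\subseteq Z(f)$. Property 2 follows from (F1) and the triple just found. For property 3, a candidate $f$ at time $r+3$ satisfies $f\approx_{r+2}e$. It is therefore a candidate at time $r+2$ of every party honest in both runs.
\end{IEEEproof}

The parties now stop forwarding their views. In mode $1$, they may still be unsure which member of $\Gamma_i$ is $K$, so they emulate trusted parties for all possibilities. For small sets $C,C'$ with at least $m$ members each, let $\mathcal Z(C)$ be the family of small supersets of $C$, and put $\mathcal Z(C,C'):=\mathcal Z(C)\cup\mathcal Z(C')$. Among any three sets of $\mathcal Z(C,C')$, two share $m$ members, so the three do not cover $[n]$. By Thm.~\ref{thm:tools}(d), the parties can emulate
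\begin{itemize}
\item a \emph{coordinator} $T(C)$ for each family $\mathcal Z(C)$, and
\item a \emph{link} $L\{C,C'\}$ for each family $\mathcal Z(C,C')$ with $|C\cup C'|\ge n-t$.
\end{itemize}
An emulated party is \emph{good} if $Z$ is in its family. Otherwise we treat it as controlled by the adversary, who can simulate the whole emulation from the messages addressed to it. The emulated parties act one at a time.

They communicate by replicated sharing~\cite{ISN}. Let $\mathcal Z$ be one of the above families. To share a string over $\mathcal Z$, write it as a random sum $\bigoplus_{Y\in\mathcal Z}s_Y$, and give $s_Y$ to every party outside $Y$. To open it to a receiver, all parties send their shares. The receiver takes for $s_Y$ a value reported by all parties outside $Y\cup Y'$, for some $Y'\in\mathcal Z$. Suppose that the dealer is good and $Z\in\mathcal Z$. Then the adversary lacks $s_Z$ and learns nothing from its shares. Opening is correct, since the true value qualifies with $Y'=Z$, and any qualifying value was reported by an honest party.

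Simultaneous messages are used only in the next lemma. It limits the effect of an abort by using many bits, as in the majority protocol of~\cite{Cleve}.

\begin{lem}\label{lem:lottery}
Let $C,C^-,C^+$ be a triple, let $Q$ be a finite distribution, and let $\eta>0$. There is a finite cheap talk protocol giving the links $L^\pm:=L\{C,C^\pm\}$ outcomes in the support of $Q$, such that:
\begin{enumerate}
\item If $Z\supseteq C$, both links get the same outcome. Its law is within $\eta$ of $Q$, and it is independent of the past and of the adversary's view.
\item If one link is good, the law of its outcome given the past is within $\eta$ of $Q$, whatever the other link does.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The link $L^-$ draws a uniform pad $\kappa\in\{0,1\}^N$ and passes it to $L^+$ by sharing over $\mathcal Z(C)$. Then the following is done for $k=1,\dots,N$.

Each link $L^\pm$ draws a uniform bit $\beta^\pm$ and shares it over its own family. In a single cheap talk round, both bits are opened to all parties. Each party reports to each link the value that it obtained for the other link's bit. A link accepts $b$ if all parties outside some $Y\in\mathcal Z(C)$ report $b$, and then $L^\pm$ sets $c_k=\kappa_k\oplus\beta^\pm\oplus b$. If it accepts neither bit, it gives up and draws $c_k,\dots,c_N$ privately.

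The outcome is $\phi(c)$, where $\phi$ divides the possible Hamming weights of $c$ into consecutive intervals, one for each point in the support of $Q$. A uniform string has any given weight with probability $O(N^{-1/2})$. We can therefore choose $\phi$ to map the uniform law to within $O(N^{-1/2})$ of $Q$.

If $Z\supseteq C$, both links are good and all openings are correct. They obtain the same $c$, which is masked by the secret pad. This proves the first claim.

For the second, let $L^+$ be good; the other case is the same. In step $k$, call $b$ \emph{admissible} if all honest parties outside some $Y\in\mathcal Z(C)$ obtained $b$ for $\beta^-$. At most one bit is admissible, because $Z$ and any two such sets all belong to $\mathcal Z(C,C^+)$ and do not cover $[n]$. Let $b_k$ be this bit, or $0$ if there is none.

The bit $b_k$ is determined by messages that were chosen while $\beta^+$ was still hidden. Hence $\tilde c_k:=\kappa_k\oplus\beta^+\oplus b_k$ is uniform given the earlier steps. The link either sets $c_k=\tilde c_k$ or gives up. For the positions after the step in which it gives up, put $\tilde c_j:=c_j$. Then $\tilde c$ is uniform and differs from $c$ in at most one position. So $\phi(c)=\phi(\tilde c)$ unless the weight of $\tilde c$ is an endpoint of an interval, which has probability $O(N^{-1/2})$. Take $N$ large.
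\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:cheap}, achievability]
We first draw two consequences from $(*)$. For a tripartition $(A_0,A_1,A_2)$, the three projections commute and their product is the projection onto constants. Hence $w(A_0;A_1)$ and $w(A_0;A_2)$ are independent.

For a link $L\{C,C'\}$, put $S:=[n]\setminus(C\cup C')$ and
\[
W(C,C'):=w(S;\,C'\setminus C).
\]
The variable $W(C',C)$ is a function of $X_S$ and of $X_C$, and so of $w(S;C)$. The tripartition $(S,C,C'\setminus C)$ then gives the first consequence:
\begin{equation}\label{eqn:indep}
W(C,C')\text{ and }W(C',C)\text{ are independent.}
\end{equation}

Next, let $\tau$ be a triple with a designated \emph{center} $C$, and with its \emph{ends} $C^-,C^+$ in a fixed order. The parties outside $C$ are partitioned into
\[
S^\pm:=[n]\setminus(C\cup C^\pm),\qquad R:=(C^-\cap C^+)\setminus C,
\]
and $C^\pm\setminus C=S^\mp\cup R$. Put $W^\pm:=W(C,C^\pm)$ and $W_\tau:=(W^-,W^+)$. By separability, $X_{S^+}$ is independent of $(X_{S^-},X_R)$ given $W^+$, and symmetrically for $S^-$. Since $W^\pm$ is a function of $X_{S^\pm}$, we obtain the second consequence:
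\begin{equation}\label{eqn:factor}
P_{X_{S^-}X_RX_{S^+}|W_\tau}=P_{X_{S^-}|W^-}\,P_{X_R|W_\tau}\,P_{X_{S^+}|W^+}.
\end{equation}

\emph{The protocol.} The parties run the setup and, if they reject, the protocol of Lem.~\ref{lem:core}. After acceptance, or in mode $0$, they have broadcast and use Thm.~\ref{thm:tools}(a). In mode $1$, they proceed as follows.
\begin{enumerate}
\item Each party $j$ sends $\Gamma'_j$ to every coordinator. The coordinator $T(C)$ picks a triple with center $C$ that includes every set listed by at least $m$ parties outside $C$. It sends this triple to all parties, and passes it to each link $L\{C,C'\}$ by sharing over $\mathcal Z(C)$. If the link does not obtain a triple with center $C$ and $C'$ as an end, it substitutes a fixed such triple.
\item For every triple $\tau$ with a designated center, in turn, its two links run Lem.~\ref{lem:lottery}, with $Q$ the law of $W_\tau$.
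\item Each link $L\{C,C'\}$ holds one triple centered at $C$ and one centered at $C'$. It reads $W(C,C')$ from its outcome for the first, and $W(C',C)$ from its outcome for the second. It draws $X_S$ from $P$ conditioned on both values, which is possible by~\eqref{eqn:indep}. For each of the two triples in which it is $L^-$, it also draws $X_R$ given the whole outcome for that triple. It sends each symbol $X_i$ that it has drawn to party $i$.
\item A party with $\Gamma_i=\{C,C'\}$ outputs the symbol from $L\{C,C'\}$. A party with $\Gamma_i=\{C\}$ uses the triple sent by $T(C)$. It outputs the symbol from $L^+$ if $i\in S^+$, and from $L^-$ otherwise.
\end{enumerate}

\emph{Correctness.} Condition on the history before step 1, and let $K$ be as in Lem.~\ref{lem:core}. The coordinator $T(K)$ is good. By~\eqref{eqn:key}, fewer than $m$ corrupted parties lie outside $K$, so every set that it must include was listed by an honest party. By property 2, a suitable triple $\tau$ exists. Call its ends $K^-,K^+$. By property 3, $\tau$ contains every honest $\Gamma_i$.

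By property 1, each honest $\Gamma_i$ is either $\{K\}$, or $\{K,K^\pm\}$ with $i\in S^\pm$. So all honest parties take their outputs from the single vector $X_{[n]\setminus K}$ that the good links $L\{K,K^\pm\}$ draw for $S^-$, $R$ and $S^+$.

This vector is drawn with fresh coins from the results of three lotteries. They give the outcome $W_\tau$ for $\tau$, and values $\widetilde W^\pm$ for $W(K^\pm,K)$ from triples centered at $K^\pm$. The three lotteries are distinct, and they were selected before any lottery began.

Let $V$ be everything that the adversary sees apart from its coordinates of this vector. By the first claim of Lem.~\ref{lem:lottery}, $W_\tau$ is independent of $(V,\widetilde W^-,\widetilde W^+)$, and its law is within $\eta$ of the correct one. By the second claim, $(\widetilde W^-,\widetilde W^+)$ is within $2\eta$ of the product of the correct marginals. At a cost of $3\eta$ in total variation, we may replace these laws by the exact ones, keeping the conditional law of $V$ given $(\widetilde W^-,\widetilde W^+)$.

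Given $W_\tau$, the blocks $X_{S^-},X_R,X_{S^+}$ are now independent. By~\eqref{eqn:indep}, averaging over $\widetilde W^\pm$ leaves $X_{S^\pm}$ with the law $P_{X_{S^\pm}|W^\pm}$. By~\eqref{eqn:factor}, the vector $X_{[n]\setminus K}$ has its correct law.

\emph{Privacy.} Complete this vector to $X\sim P$ with fresh coins. The view $V$ depends on $X$ only through $(\widetilde W^-,\widetilde W^+)$. Each $\widetilde W^\pm$ equals the common part $w(S^\pm;K\setminus K^\pm)$ of the sample, and so is a function of $X_K$. The rest of the adversary's view is $X_{Z\setminus K}$. As $K\subseteq Z$, the Markov chain of Defn.~\ref{def:secure} holds. The errors from the setup, from Thm.~\ref{thm:tools}(a) and from the lotteries can all be made arbitrarily small.
\end{IEEEproof}

\subsection{Rational Protocols for Games}

For two players, \cite{WRI} used the results of~\cite{AH} to show that rational players gain nothing of value over malicious ones. Cheap talk yields the convex hull of the Nash payoffs in both cases, and every payoff of polite talk is dominated by a Nash payoff. With four or more players and a single deviator, every correlated equilibrium is available by Thm.~\ref{thm:tools}(a). We show that three players with only pairwise channels differ from both cases. Let $n=3$ and $t=1$.

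\begin{defn}\label{def:rational}
A payoff $p$ is \emph{rationally attainable} if, for every $\epsilon>0$, some protocol for choosing actions gives each player $i$ at least $p_i-\epsilon$ when all follow it, and at most $p_i+\epsilon$ when $i$ alone deviates in its messages or its action. It is \emph{securely attainable} if it is an equilibrium payoff of the game in which the players first receive private signals from a finite distribution that is samplable with cheap talk.
\end{defn}

\begin{thm}\label{thm:rational}
For three players with only pairwise channels:
\begin{enumerate}
\item Some game has a payoff that is rationally attainable with polite talk and is dominated by no securely attainable payoff.
\item Some game has two strict Nash equilibria whose average payoff is not rationally attainable, even with cheap talk.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For the first part, let players $1$ and $2$ play Chicken, with payoffs $(4,4)$ at $CC$, $(1,5)$ at $CD$, $(5,1)$ at $DC$ and $(0,0)$ at $DD$. Player $3$ has one action and receives $u_1+u_2$. The uniform law on $\{CC,CD,DC\}$ is a correlated equilibrium with payoff $(\frac{10}3,\frac{10}3,\frac{20}3)$.

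The players run the setup, and sample this law if they accept. If they reject, they play the mixed Nash equilibrium, whose payoff is $(\frac52,\frac52,5)$\footnote{Using a bad equilibrium as a threat is a familiar device; see~\cite{BenPorath,ADGH}.}. Without a deviation they always accept. Up to the error, a deviator faces either a mediator or this worse equilibrium. The payoff is therefore rationally attainable.

On the other hand, by Thm.~\ref{thm:cheap}, samplable signals of players $1$ and $2$ are independent given their common part, which both know. Given this part, equilibrium actions form a Nash equilibrium of Chicken. Player $3$ thus receives at most $6<\frac{20}3$.

For the second part, let the actions be bits $a_1,a_2,a_3$. Start from the utilities
\[
u_1=\max(a_2,a_3),\qquad u_2=1-a_1a_3,\qquad u_3=a_1\oplus a_2,
\]
and add a bonus of $\frac1{20}$ for everyone when all three bits agree. The profiles $000$ and $111$ are strict equilibria, with average payoff $(\frac12,\frac12,0)$ plus the bonus. If this were rationally attainable, some protocol would hold deviators, not counting the bonus, to $(\frac12+\gamma,\frac12+\gamma,\gamma)$ with $\gamma=\frac1{13}$.

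Take the chain whose nodes $0,\dots,4$ run players $2,3,1,2,3$, and let $F_j$ be the action of node $j$. The bound for player $2$ gives $\Pr(F_1=F_2=1)\ge\frac12-\gamma$. The bound for player $3$ gives $\Pr(F_2\ne F_3)\le\gamma$. By the bound for player $1$, no adversary facing an end window can force $F_1=1$, or $F_3=1$, with probability above $\frac12+\gamma$. Lem.~\ref{lem:product} now gives $\frac12-2\gamma\le(\frac12+\gamma)^2$, which is false.
\end{IEEEproof}

Thus three is the only number of players for which cheap talk over pairwise channels can fail to reach the convex hull of the Nash payoffs. Two players reach it by a jointly controlled lottery, and four or more can emulate the mediator.

\end{document}
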